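# RL in Markov Games with Independent Function Approximation: A Cubic Lower Bound under the Local Access Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov games with independent linear function approximation, the local access algorithm of Fan et al. (2024) restarts whenever it meets a poorly covered state. It therefore needs more samples than its random access counterpart, and its authors conjectured that this overhead can be avoided. We show that local access is harder than random access under the softmax linearity assumption of their random access theorem. We construct exactly linear games with $m$ agents, $d$ features and Bernoulli rewards in which learning an $\varepsilon$-coarse correlated equilibrium (CCE) takes $\tilde\Omega(md^3\varepsilon^{-2})$ local queries. The same games are solved with $\tilde O(d^2\varepsilon^{-2})$ random access queries. We also prove upper bounds that do not depend on the number of actions. When the number of agents and the horizon are polylogarithmic and $\varepsilon$ is polynomially small, the optimal action-free sample complexity is thus $\tilde\Theta(d^3\varepsilon^{-2})$ under local access and $\tilde\Theta(d^2\varepsilon^{-2})$ under random access.

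## 1 Introduction

Independent linear function approximation (Cui et al., 2023; Wang et al., 2023) lets each agent in a Markov game model only its own marginal $Q$-function. Equilibria can then be learned in large state spaces from a number of samples that is polynomial in the number of agents.

Fan et al. (2024) study this model with a simulator. Under *random access* any state may be queried, and one backward pass over fixed core sets suffices. Under *local access* only states already seen may be queried. Their algorithm Lin-Confident-FTRL then grows its core sets as it runs, and repeats the backward pass up to $\tilde O(mdH)$ times, where $H$ is the horizon.

For a single agent, such restarts are unnecessary. Weisz et al. (2022) attain the optimal dependence $d^2\varepsilon^{-2}$ with local access alone. Fan et al. conjectured that the restart cost can also be avoided in games. This leads to the question:

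> *In independent linear Markov games, can local access match the sample complexity of random access?*

We show that it cannot. A newly found state can reveal that some agents must change their policies. This changes the marginal $Q$-function of another agent and makes its earlier samples useless. In our games this happens $\tilde\Omega(md)$ times in succession. A learner with random access goes directly to the last state and pays once.

| Result | Sample Complexity | Policy Class | Sampling Protocol |
|---|---|---|---|
| Wang et al. (2023) | $\tilde O(m^2d^4H^6A^5\varepsilon^{-2})$ | greedy | Online |
| Dai et al. (2024)† | $\tilde O(m^4d^5H^6\varepsilon^{-2}\log S)$ | algorithm-dependent | Online |
| Theorem 1, Fan et al. (2024)† | $\tilde O(m^2d^2H^6\varepsilon^{-2}\log S)$ | two-piece softmax | Local |
| Theorem 2, Fan et al. (2024)† | $\tilde O(mdH^5\varepsilon^{-2}\log S)$ | softmax | Random |
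| Theorem 1 **(This Paper)** | $\tilde\Omega(md^3\varepsilon^{-2})$ | softmax or greedy | Local |
| Theorem 2 **(This Paper)** | $\tilde O(m^2d^3H^6\varepsilon^{-2})$ | softmax or greedy | Local |
| Theorem 2 **(This Paper)** | $\tilde O(md^2H^5\varepsilon^{-2})$ | softmax or greedy | Random |

*Table 1: Bounds for learning an $\varepsilon$-CCE with $S$ states and $A$ actions per agent, when $\log S\le d$. Bounds marked † also hide powers of $\log A$.*

### 1.1 Our Contribution

**Lower bound under the local access model.** We prove that $\tilde\Omega(md^3\varepsilon^{-2})$ local queries are necessary for small $\varepsilon$. The bound allows non-Markov equilibria, and it holds already for $H=3$ when $m$ exceeds $d$ by a logarithmic factor. To our knowledge, it is the first lower bound in this model that exceeds the single-agent dependence $d^2$.

**Separation from the random access model.** On our games, random access saves a factor $\tilde\Omega(md)$. This is the number of restarts per time step in the analysis of Lin-Confident-FTRL. In the worst case over all games, it saves a factor $\tilde\Omega(d)$ when the horizon is polylogarithmic.

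**Upper bounds matching in $d$ and $\varepsilon$.** A perturbed-leader version of Lin-Confident-FTRL attains the last two rows of Table 1. It needs linearity only for greedy policies, and it uses no rollout checking.

Section 3.4 states the limits of these results.

### 1.2 Related Work

**Multi-Agent Markov Games.** In tabular games, V-learning finds a non-Markov CCE with only logarithmic dependence on $m$ (Jin et al., 2021). Li et al. (2022) obtain minimax rates under random access for fixed $m$. Foster et al. (2023) prove exponential lower bounds for sparse equilibria, a restriction we do not impose.

**Function Approximation in RL.** Cui et al. (2023), Wang et al. (2023), Dai et al. (2024) and Fan et al. (2024) prove upper bounds for independent linear games. The lower bounds we know of are inherited from tabular games or from linear bandits, where the rate is $d^2\varepsilon^{-2}$ (Dani et al., 2008; Lattimore and Szepesvári, 2020). We use the standard hypercube bandit as a component. Our upper bound uses Follow-the-Perturbed-Leader (Kalai and Vempala, 2005), analyzed by Gaussian smoothing as in Abernethy et al. (2014). The idea of using it to stay within the greedy class is due to Wang et al. (2023).

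**RL under the Local Access Model.** Core sets with restarts, and their analysis through coupled virtual runs, come from Yin et al. (2022). Wang et al. (2021) separate online access from random access, in a setting where local access is sample efficient (Li et al., 2021). The local access lower bound of Krishnamurthy et al. (2025) also holds under random access. Neither result separates the two simulator models.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $m,d,H,\varepsilon^{-1},\delta^{-1}$. In our results they hide no dependence on $A$ or $S$.

### 2.1 Markov Games

A game has a finite state space $\mathcal S$, finite action sets $\mathcal A_1,\dots,\mathcal A_m$, a horizon $H$ and an initial state $s_1$. Let $S=|\mathcal S|$ and $A=\max_i|\mathcal A_i|$. At step $h$, a state and a joint action generate a next state $s'$ and rewards $r_1,\dots,r_m\in[0,1]$. Rewards may be random, as in Cui et al. (2023).

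**Policies.** A *Markov policy* assigns a distribution over joint actions to each step and state. A *correlated policy* is more general: it chooses the joint action from the sequence of visited states and a shared random seed.

**Coarse correlated equilibrium.** Let $V^\pi_{1,i}(s_1)$ be the expected total reward of player $i$. Let $V^{\dagger,\pi_{-i}}_{1,i}(s_1)$ be the most that player can get by switching to an independent Markov policy. For Markov $\pi$, define $V^\pi_{h,i}(s)$ and $V^{\dagger,\pi_{-i}}_{h,i}(s)$ in the same way from step $h$. We call $\pi$ an $\varepsilon$-CCE if
$$\max_{i\in[m]}\big\{V^{\dagger,\pi_{-i}}_{1,i}(s_1)-V^\pi_{1,i}(s_1)\big\}\le\varepsilon .$$
Our lower bound allows correlated policies, and our algorithm returns a Markov policy.

### 2.2 RL with Different Sampling Protocols

A query $(s,\boldsymbol a,h)$ returns a fresh sample of the next state and of all $m$ rewards.

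**Random Access.** Every query is allowed.

**Local Access.** The state $s$ must be $s_1$ or a state returned earlier.

Online interaction is a special case of local access, so our lower bound covers it too.

### 2.3 Independent Function Approximation

The learner knows feature maps $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i\|\le1$, including their values at unvisited states. Let $Q^{\pi_{-i},V}_{h,i}(s,a)$ be the mean of $r_i+V(s')$ at $(s,h)$ when player $i$ plays $a$ and the others follow $\pi_{-i}$.

**Assumption 1** (Fan et al., 2024). *For all $i$, $h$, $\pi\in\Pi$ and $V:\mathcal S\to[0,H+1-h]$, some $\theta$ with $\|\theta\|\le H\sqrt d$ satisfies $\|Q^{\pi_{-i},V}_{h,i}-\phi_i^\top\theta\|_\infty\le\nu$.*

We use two classes of product policies, each indexed by $\theta_1,\dots,\theta_m\in\mathbb R^d$.

- In $\Pi_{\rm soft}$, $\pi_i(a|s)\propto\exp(\phi_i(s,a)^\top\theta_i)$.
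- In $\Pi_{\rm gr}$, $\pi_i(\cdot|s)$ is uniform over the maximizers of $\phi_i(s,\cdot)^\top\theta_i$.

Assumption 1 for $\Pi_{\rm soft}$ implies Assumption 1 for $\Pi_{\rm gr}$ (Appendix A). We prove the lower bound under the stronger assumption and the upper bounds under the weaker one.

## 3 Hard Instances and Guarantees for Independent Linear Markov Games

### 3.1 The Hard Family

Let $\iota=\log(1/\varepsilon)$ and let $C$ be a large absolute constant. Fix an integer depth $D$ and suppose that
$$2\le D\le\log d+2,\quad H>D,\quad d\ge CD^4\iota,\quad m\ge CD\iota\,d^{1/(D-1)},\quad \varepsilon\le\frac1{50md}.\tag{1}$$
Set
$$\sigma=100D,\quad k=\lceil21\sigma\iota\rceil,\quad B=\Big\lfloor\frac m{2k}\Big\rfloor,\quad W=\Big\lfloor\frac d{8Dk\sigma^2}\Big\rfloor,$$
$$L=WB,\quad q=\lfloor d/2\rfloor,\quad\gamma=10\varepsilon,\quad n=\lceil\varepsilon^{-7}\rceil .$$
By (1), we have $W\ge1$, $B\ge2$, $B^{D-1}\ge W$ and $L=\Omega(md/(D^5\iota^2))$.

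**The tree.** Take the complete ordered $B$-ary tree of depth $D$. Keep its first $L$ leaves, numbered $1,\dots,L$, and their ancestors. At most $DW$ internal nodes remain. Let $\rho(v)$ be the last leaf under a node $v$.

If $v$ has children $v_1,\dots,v_r$, its *gates* are the numbers $\rho(v_1),\dots,\rho(v_{r-1})$. We say that *team $j$ holds* gate $\rho(v_j)$. Each $t\in[L-1]$ is a gate of exactly one node, the lowest common ancestor of leaves $t$ and $t+1$.

**States.** A state is a triple $(v,l,y)$, where $v$ is a node and $(l,y)\in[k]\times[\sigma]$ is a *tag*. There is also an absorbing state $\bot$ with zero rewards. The initial state is $(\mathrm{root},1,1)$, and $S\le(DW+L)k\sigma+1\le md$. The dynamics do not depend on $h$.

**Players.** There are three roles.

- *Guard* $(j,l)\in[B-1]\times[k]$ is member $l$ of team $j$. It plays a symbol in $[\sigma]$.
- *Selector* $(j,l)\in[B]\times[k]$ owns the $W$ indices $(t',l)$ with $t'\in[L]$ and $t'\equiv j \pmod B$. It plays one string $u_{t',l}\in\{\pm1\}^n$ for each of them.
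- The *solver* plays $b\in\{\pm1\}^q$.

These roles use at most $2Bk\le m$ players. The remaining players have one action and zero reward.

**Unknown parameters.** A game in the family is specified by keys $w_t\in[\sigma]^k$ for $t<L$, together with blocks $\zeta_t\in\{\pm1\}^k$ and targets $\beta_t\in\{\pm1\}^q$ for $t\in[L]$. We put $\beta_0=0$.

### 3.2 Navigation Phase

The first $D$ steps form a combination lock and give no reward. Consider a state $(v,l,y)$ where $v$ has children $v_1,\dots,v_r$. Team $j$ plays a word $y^j\in[\sigma]^k$. For $j<r$, gate $t=\rho(v_j)$ *opens* if $y^j$ agrees with $w_t$ in at least $2k/\sigma$ positions.

- If all gates of $v$ open, the next state is $(v_r,l,y)$.
- Otherwise, let $j$ be the first team whose gate stays closed. The next state is $(v_j,l',y^j_{l'})$, with $l'$ uniform in $[k]$.

Thus, when play ends at a leaf $t<L$, the tag records one symbol of the word that failed to open gate $t$.

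### 3.3 Payoff Phase

From a leaf state $(t,l,y)$ the game moves to $\bot$. Each string $u=u_{t',l'}$ produces a bit $z_{t',l'}$ and a score $x_{t',l'}$, independently across strings:
$$(z_{t',l'},\,x_{t',l'})=\begin{cases}\big(\text{a uniformly random entry of }u,\ \ \frac1n(u(1)+\dots+u(n))\big),&t'\le t,\\[2pt] \big(u(1),\ \ \frac1nu(1)\big),&t'>t.\end{cases}\tag{2}$$
Let $p\in\{0,\dots,L\}$ be the largest integer such that $z_{t'}=\zeta_{t'}$ for all $t'\le p$. The leaf is *cleared* if $p>t$, or if $p=t$ and $\langle b,\beta_t\rangle\ge q/2$. Given the actions and $z$, the rewards are independent and are defined as follows.

- A selector gets a Bernoulli reward with mean $\frac12+\frac1{4W}\sum x_{t',l'}\zeta_{t',l'}$, where the sum is over the indices it owns.
- The solver gets a Bernoulli reward with mean $\frac12+\frac\gamma q\langle b,\beta_p\rangle$.
- Each guard gets $1$, with one exception. If $t<L$ and team $j$ holds gate $t$, the state *addresses* guard $(j,l)$. That guard gets $0$ if the leaf is cleared and $y\ne w_{t,l}$.

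**Why the learner must start over.** At leaf $t$, the learner can find $\zeta_1,\dots,\zeta_t$, but the later blocks have almost no effect on the rewards. It can therefore achieve $p=t$ and no more. To learn the key $w_t$ it must clear the leaf, which requires solving a linear bandit with target $\beta_t$. The key leads to leaf $t+1$, where the target is the independent vector $\beta_{t+1}$.

**Why the games are linear.** Rule (2) multiplies a selector's incentive by $n$ without changing the law of $z$ under any softmax policy. The solver then faces the same marginal reward at every leaf.

**Lemma 1.** *There are feature maps, common to the whole family, for which every game satisfies Assumption 1 with $\Pi=\Pi_{\rm soft}$ and $\nu=0$.*

### 3.4 Theoretical Results

Our main result is proved, together with Lemma 1, in Appendix B.

**Theorem 1.** *There are absolute constants $C,c>0$ such that, under (1), the following statements hold for the family above.*

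*i) Any local access learner that returns an $\varepsilon$-CCE with probability at least $1/2$ in every game of the family makes, in the worst case, at least*
$$c\,\frac{md^3}{D^5\iota^2\,\varepsilon^2}$$
*queries.*

*ii) With random access, $O(d^2\iota\,\varepsilon^{-2})$ queries suffice to find an exact Markov Nash equilibrium with probability at least $1-\varepsilon$.*

Taking $D=2$ allows $H=3$ and requires $m=\Omega(d\iota)$. Taking $D=\lceil\log d\rceil+1$ requires only $m=\Omega(\iota\log d)$.

**Matching Upper Bounds.** To compare the two protocols on the whole model class, we need upper bounds that are free of $\log A$. The algorithm and its analysis are in Appendix C.

**Theorem 2.** *Let Assumption 1 hold with $\Pi=\Pi_{\rm gr}$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a Markov $(\varepsilon+\tilde O(\nu\sqrt dH))$-CCE can be learned from*

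*i) $\tilde O(md(d+\log S)H^5\varepsilon^{-2})$ queries under random access;*

*ii) $\tilde O(m^2d^2(d+\log S)H^6\varepsilon^{-2})$ queries under local access.*

**Minimax Rates.** Consider all games with $\nu=0$, $\log S\le d$ and arbitrary finite action sets, for either policy class. Under (1) with $H=D+1$, Theorems 1(i) and 2(i) show that the minimax complexity under local access exceeds that under random access by a factor $\tilde\Omega(d)$.

If $m$ is also polylogarithmic, the two complexities are
$$\tilde\Theta(d^3\varepsilon^{-2})\qquad\text{and}\qquad\tilde\Theta(d^2\varepsilon^{-2}).$$
The lower bound in the second expression is the usual one for linear bandits. One such regime is $\varepsilon=d^{-2}$, $m=\Theta(\log^2d)$ and $H=\Theta(\log d)$. In particular, no local access learner achieves $\mathrm{poly}(m,H,\log S)\,d^{3-\alpha}\varepsilon^{-2}$ for any fixed $\alpha>0$.

**Scope of the Lower Bound.** Read as the claim that local access is as efficient as random access, the conjecture of Fan et al. is false for the softmax class. Three qualifications apply.

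1. Our rewards are random, while Fan et al. state their model with deterministic rewards. We do not prove the cubic bound for deterministic rewards.
2. Their local access theorem assumes linearity for a larger, two-piece policy class, which they regard as a technical requirement. Our games do not satisfy that assumption. Theorem 2 shows that it is not needed for an $\varepsilon^{-2}$ rate.
3. Our action sets are large, with $\log A=\mathrm{poly}(d,\varepsilon^{-1})$. For the greedy class, $\log A\le d$ suffices (Appendix A). The minimax separation therefore does not rule out bounds that hide powers of $\log A$, as theirs do.

## 4 Conclusion

With independent linear function approximation, local access can require $d^3\varepsilon^{-2}$ samples where random access requires $d^2\varepsilon^{-2}$. Both exponents of $d$ are optimal among action-free bounds that are polynomial in $m$ and $H$. The gap arises from the interaction between agents: what one agent learns at a new state can invalidate another agent's data.

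Two questions remain open. The first is whether the optimal dependence on $m$ under local access is linear or quadratic. The second is whether a minimax separation holds with deterministic rewards or with polynomially many actions.

## A Discussion on Policy Class

**Limits and mixtures.** The functions within $\nu$ of some $\phi_i^\top\theta$ with $\|\theta\|\le H\sqrt d$ form a closed convex set. A greedy policy is the limit of softmax policies as the parameters are scaled up. Hence Assumption 1 passes from $\Pi_{\rm soft}$ to $\Pi_{\rm gr}$, and from $\Pi_{\rm gr}$ to mixtures of its members with state-independent weights.

**The two-piece class.** In the local access theorem of Fan et al., each player may use one softmax parameter on an arbitrary set of states and another on its complement. Our selectors could then induce different values of $p$ at different leaves. The solver's features do not depend on the leaf, so linearity would fail.

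**Smaller action sets for the greedy class.** Restrict the selectors to constant strings, so that $A\le2^d$. Each score in (2) is then a positive multiple of its bit. A greedy policy sets each bit to the sign of its coefficient, or uniformly at random if that coefficient is zero. The law of $z$ is again the same at all leaves, so the proof of Lemma 1 applies to $\Pi_{\rm gr}$. The deviations and the algorithm in Appendix B use only constant strings. Theorem 1 therefore holds for this variant as well.

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

**Guards.** We use indicator features. A guard has one coordinate for each of the following:

- each pair of an internal state and its own action;
- each leaf state that addresses it;
- the set of all other leaf states;
- the state $\bot$.

This is at most $DWk\sigma^2+DW\sigma+2\le d/2$ coordinates. For every policy of the others, the marginal $Q$-function is constant on each cell and lies in $[0,H+1]$. It is therefore linear, with $\|\theta\|^2\le(H+1)^2d/2\le H^2d$ because $H\ge3$.

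**Other players.** They do not affect transitions, so one indicator per non-leaf state represents $Q$ at those states. At the leaves we use fresh coordinates:
$$\tfrac1{\sqrt2}\big(1,\,x/\sqrt W\big)\ \text{ for a selector},\qquad\tfrac1{\sqrt2}\big(1,\,b/\sqrt q\big)\ \text{ for the solver}.$$
Here $x$ lists the selector's own scores. The remaining players use only the first of these coordinates. All features have norm at most $1$ and dimension at most $d$, and we pad them with zeros.

A selector's $Q$-function at the leaves is $V(\bot)+\frac12+\frac1{4W}\sum x_{t',l'}\zeta_{t',l'}$, which is linear in its features. The solver's is $V(\bot)+\frac12+\frac\gamma q\langle b,\mathbb E\beta_p\rangle$. We must show that $\mathbb E\beta_p$ does not depend on the leaf state.

Under a softmax policy, a selector's action at a leaf has probability proportional to $\exp(\sum c_{t',l'}x_{t',l'})$. The coefficients $c_{t',l'}$ do not depend on the state, and the strings are independent. There are two cases in (2).

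- If $t'\le t$, the entries of $u_{t',l'}$ are i.i.d. with mean $\tanh(c_{t',l'}/n)$.
- If $t'>t$, the first entry has mean $\tanh(c_{t',l'}/n)$.

In both cases $z_{t',l'}$ has this mean. The law of $z$, and hence of $p$, is the same at all leaf states.

Finally, there are at most $d/8+1$ indicators, each with coefficient at most $H$. The constant leaf coordinate has coefficient at most $2H$, and the remaining coefficients have norm at most $1$. Thus $\|\theta\|\le H\sqrt d$. ∎

### B.2 Analysis of the Equilibria

**Lemma 2.** *In every game of the family, every $\varepsilon$-CCE reaches leaf $L$ with probability at least $0.6$.*

*Proof.* Run the equilibrium and let $(t,l,y)$ be the leaf state reached. Let $E=\{t<L\}$, and let $G$ be the event that the leaf is cleared.

**Guards.** When a closed gate writes a new tag, the tag agrees with that gate's key with conditional probability less than $2/\sigma$. At most $D$ tags are written. On $E$, the last one is written by gate $t$. Hence
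$$\mathbb P(E,\ y=w_{t,l})\le2D/\sigma=0.02 .$$
A guard that always plays its own symbol of the relevant key gets reward $1$, whatever the others do. So in equilibrium each guard gets $0$ with probability at most $\varepsilon$. Summing over the guards gives
$$\mathbb P(E\cap G)\le0.02+m\varepsilon .$$

**Selectors.** A deviation by a selector or by the solver does not change the joint law of the states and the other players' actions. Let a selector switch to the constant strings given by $\zeta$. An index with $t'>t$ contributes a nonnegative gain. An index with $t'\le t$ contributes
$$\frac{1-x_{t',l'}\zeta_{t',l'}}{4W}=\frac{\mathbb P(z_{t',l'}\ne\zeta_{t',l'}\mid t,u)}{2W}.$$
The expected gain is at most $\varepsilon$. Summing over the selectors gives $\mathbb P(p<t)\le2Wm\varepsilon$. Since $2W+1\le d$,
$$\kappa:=\mathbb P(E\cap G)+\mathbb P(p<t)\le0.02+md\varepsilon\le0.04 .$$

**Solver.** Let the solver switch to playing $\beta_t$ at leaf $t$. Its gain is $\frac\gamma q\langle\beta_t-b,\beta_p\rangle$. This is always at least $-2\gamma$. It is nonnegative when $p=t$, and at least $\gamma/2$ on $\{p=t\}\cap G^c$. Since $\{p>t\}\subseteq E\cap G$, we have $\mathbb P(p\ne t)\le\kappa$. Therefore
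$$\frac\gamma2\,\mathbb P(p=t,\ G^c)-2\gamma\kappa\le\varepsilon ,$$
which gives $\mathbb P(p=t,\ G^c)\le0.2+4\kappa$.

The event $E$ is contained in $(E\cap G)\cup\{p<t\}\cup(\{p=t\}\cap G^c)$. Hence $\mathbb P(E)\le0.2+5\kappa\le0.4$. ∎

### B.3 The Virtual Simulator

Draw all unknown parameters independently and uniformly. Set
$$M=\Big\lfloor\frac{q^2}{10^4\gamma^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{(L-1)M}2\Big\rfloor .$$
By (1), $N\le md^3\varepsilon^{-2}\le\varepsilon^{-5}$. Fix a local access learner that makes at most $N$ queries.

The *virtual simulator* keeps a counter $f$, initially $1$. It answers like the true simulator, with three changes:

- (a) Gates $t\ge f$ never open.
- (b) The number $p$ is replaced by $\min\{p,f\}$ everywhere.
- (c) At leaf $t$, the terms with $t'>t$ are deleted from the selectors' mean rewards.

After answering a query whose solver action satisfies $\langle b,\beta_f\rangle\ge q/2$, it increases $f$ by one. The queries answered while the counter equals $f$ form *stage $f$*. The virtual run stops if the counter reaches $L$.

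**Only leaves $t\le f$ are seen.** We show by induction that the first leaf under every node seen is at most $f$. This holds at the root and is preserved by a move to a first child. A move to a child $v_j$ with $j>1$ requires gate $\rho(v_{j-1})$ to open. By (a), the first leaf under $v_j$ is then $\rho(v_{j-1})+1\le f$.

**Unused parameters remain uniform.** A *history* lists the queries, answers and counter values. By (b), leaf $f$ can be cleared during stage $f$ only by the query that ends the stage. So the likelihood of a history ending with counter $f$ depends on the parameters only through $\zeta_{\le f}$, $w_{<f}$ and $\beta_{\le f}$. If stage $f$ has no queries yet, the likelihood does not involve $\beta_f$ either. We obtain two facts.

- (F1) Given the history, $\zeta_{f+1}$ and the keys $w_t$ with $t\ge f$ are uniform.
- (F2) At the start of stage $f$, the target $\beta_f$ is uniform given the history and all other parameters.

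**Lemma 3.** *The true and virtual runs can be coupled so that, with probability at least $1-\varepsilon$, they agree until the virtual run ends.*

*Proof.* Use the same parameters and the same randomness in both runs. Generate each Bernoulli reward by comparing its mean with a shared uniform variable. It suffices to bound the probability that the true simulator would answer a given query of the virtual run differently. This requires one of three events.

1. A gate $t\ge f$ of the queried node opens. By (F1), the number of agreements at such a gate is $\mathrm{Binomial}(k,1/\sigma)$. By Chernoff's bound and a union bound, the probability is at most $Be^{-k/(3\sigma)}\le B\varepsilon^7$.
2. We have $p>f$. This requires $z_{f+1}=\zeta_{f+1}$, which by (F1) has probability $2^{-k}\le\varepsilon^7$.
3. Change (c) flips a reward. Each mean moves by at most $1/(4n)$, so the probability is at most $m\varepsilon^7/4$.

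The sum is at most $2m\varepsilon^7\le\varepsilon^6$. A union bound over at most $\varepsilon^{-5}$ queries completes the proof. ∎

### B.4 Analysis of the Virtual Simulator

The next lemma is proved in Appendix D.

**Lemma 4.** *Let $\beta$ be uniform in $\{\pm1\}^q$. A learner adaptively chooses $b_1,\dots,b_M\in\{\pm1\}^q$, and after each choice observes a Bernoulli variable with mean $\frac12+\frac\gamma q\langle b_\tau,\beta\rangle$. Under (1), the probability that $\langle b_\tau,\beta\rangle\ge q/2$ for some $\tau\le M$ is at most $1/20$.*

Call a stage *short* if it is completed using at most $M$ queries. Condition on the history at the start of stage $f$ and on all parameters except $\beta_f$. By (F2), $\beta_f$ is uniform.

Before the last query of the stage, the answers depend on $\beta_f$ only through the solver's reward when $\min\{p,f\}=f$. A learner in Lemma 4 can therefore simulate the stage. At each query it plays the solver's action, uses the observed bit when it is needed, and treats leaf $f$ as not cleared. The simulation is exact up to and including the choice of the query that ends the stage. Hence each stage is short with probability at most $1/20$.

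If the counter reaches $L$ within $N$ queries, at least half of the $L-1$ stages are short. By Markov's inequality, this has probability at most $1/10$. The virtual run never sees leaf $L$, so Lemma 3 gives
$$\mathbb P(\text{the true run sees leaf }L)\le0.1+\varepsilon\le0.12 .\tag{3}$$

### B.5 Proof of Part i)

Suppose a learner makes at most $N-D$ queries and succeeds with probability at least $1/2$ in every game. Extend it by running its output policy for $D$ steps from $s_1$. The result is a local access learner with at most $N$ queries. By Lemma 2, it sees leaf $L$ with probability at least $0.3$. This contradicts (3). Finally,
$$N-D=\Omega\Big(\frac{Ld^2}{\varepsilon^2}\Big)=\Omega\Big(\frac{md^3}{D^5\iota^2\varepsilon^2}\Big).\qquad∎$$

### B.6 Proof of Part ii)

The learner proceeds in three steps.

1. Query leaf $L$, with the selectors playing constant strings of independent uniform signs. The reward $r$ of the owner of $(t',l')$ satisfies $\mathbb E[(r-\frac12)x_{t',l'}]=\zeta_{t',l'}/(4W)$. There are $Lk\le md$ indices. By Hoeffding's inequality, $O(W^2\iota)$ queries recover all of $\zeta$ with probability at least $1-\varepsilon/2$.
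2. Let the selectors play $\zeta$, so that $p=L$, and let $b$ be uniform. The solver's reward satisfies $\mathbb E[(r-\frac12)b]=\gamma\beta_L/q$. So $O(q^2\iota/\gamma^2)$ queries recover $\beta_L$ with probability at least $1-\varepsilon/2$.
3. With $p=L$, every leaf $t<L$ is cleared. One query at each leaf state reveals all the keys through the guards' rewards. This takes at most $md\le\varepsilon^{-1}$ queries.

Output the policy in which the guards play the keys, the selectors play $\zeta$ and the solver plays $\beta_L$. Every guard gets its largest possible reward. The other players cannot change the path, and they act optimally at leaf $L$. This is a Nash equilibrium. ∎

## C Upper Bounds under the Two Access Models

### C.1 The Algorithm

We keep the core sets and restarts of Lin-Confident-FTRL and change the policy update. Set
$$\lambda=\frac{\varepsilon^2}{16dH^4},\qquad C_{\max}=4d\log\Big(2+\frac2\lambda\Big),\qquad\delta'=\frac\delta{2H(mHC_{\max}+1)},$$
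$$\chi=\log\frac{3mS}{\delta'},\qquad K=\Big\lceil\frac{1024H^4(C_{\max}+\chi)}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac1{H\sqrt K}.$$

**Core sets.** For each $h$ and $i$, keep a list $\mathcal D_{h,i}$ of state-action pairs, initially empty. Define
$$\Lambda_{h,i}=\lambda I+\sum_{(\bar s,\bar a)\in\mathcal D_{h,i}}\phi_i(\bar s,\bar a)\phi_i(\bar s,\bar a)^\top,\qquad\psi_{h,i}=\Lambda_{h,i}^{-1/2}\phi_i .$$
Let $\mathcal C_h$ be the set of states $s$ with $\|\psi_{h,i}(s,a)\|\le1$ for all $i$ and $a$, and let $\mathcal C_{H+1}=\mathcal S$. The routine Explore$(s,h)$ appends violating pairs $(s,a)$ one at a time, updating the matrices, until $s\in\mathcal C_h$.

A list built in this way from features of norm at most $1$ has length at most $\frac{2e}{e-1}d\log(2+2/\lambda)\le C_{\max}$. This is due to Yin et al. (2022); see Lemma 1 of Fan et al. (2024) with threshold $1$.

**The subroutine Learn$(h,V)$.** The input consists of functions $V_i:\mathcal S\to[0,H-h]$. For $\tau=1,\dots,K$:

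1. Let $\omega_i^\tau=\eta\sum_{\tau'<\tau}g_i^{\tau'}$. Let $\pi_i^\tau(\cdot|s)$ be the law of a uniformly chosen maximizer of $\langle\psi_{h,i}(s,\cdot),\omega_i^\tau+\xi\rangle$, where $\xi\sim\mathcal N(0,I_d)$.
2. For each $i$ and each $(\bar s,\bar a)\in\mathcal D_{h,i}$, make one query at $(\bar s,h)$. Player $i$ plays $\bar a$, and the others draw fresh independent actions from $\pi^\tau$. Using the answer $(r_i,s')$ for each pair, set
$$g_i^\tau=\sum_{(\bar s,\bar a)\in\mathcal D_{h,i}}\psi_{h,i}(\bar s,\bar a)\big(r_i+V_i(s')\big).$$

The subroutine returns $\hat\pi_h=\frac1K\sum_\tau\pi_1^\tau\times\dots\times\pi_m^\tau$ and
$$\hat V_{h,i}(s)=\mathrm{clip}_{[0,H-h+1]}\Big(\frac1K\sum_\tau\mathbb E_{a\sim\pi_i^\tau(\cdot|s)}\langle\psi_{h,i}(s,a),g_i^\tau\rangle\Big).$$

**The main algorithm.** Under local access, first call Explore$(s_1,1)$. Under random access, first call Explore$(s,h)$ for all $s$ and $h$, which uses no queries.

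A *pass* sets $\hat V_{H+1}=0$ and calls Learn$(h,\hat V_{h+1})$ for $h=H,\dots,1$. If a query returns $s'\notin\mathcal C_{h+1}$, call Explore$(s',h+1)$ and start a new pass. Output the policy $\hat\pi$ of the first completed pass.

### C.2 Analysis of the Subroutine

Let $\mu=\frac\varepsilon{4H}+2\nu\sqrt{C_{\max}}$ and $\Delta=\mu+8H\sqrt{(C_{\max}+\chi)/K}$. We will bound the CCE gap by $2H\Delta$. This bound is trivial if $\mu>H$, so assume $\mu\le H$.

**Lemma 5.** *Fix the core sets and $V$, and run Learn$(h,V)$ without interruption. Write $Q_i^\tau=Q_{h,i}^{\pi^\tau_{-i},V_i}$. With probability at least $1-\delta'$, for all $i$ and all $s\in\mathcal C_h$,*
$$\max_a\frac1K\sum_\tau Q_i^\tau(s,a)-\Delta\ \le\ \hat V_{h,i}(s)\ \le\ \frac1K\sum_\tau\mathbb E_{a\sim\pi_i^\tau(\cdot|s)}Q_i^\tau(s,a)+\Delta .$$

*Proof.* Fix $i$ and $s\in\mathcal C_h$, and drop the indices $h$ and $i$. Write $\psi_a=\psi(s,a)$ and $\bar\psi^\tau=\mathbb E_{a\sim\pi^\tau(\cdot|s)}\psi_a$. Let $\bar g^\tau$ be the mean of $g^\tau$ given the earlier rounds, and let $\tilde g^\tau=g^\tau-\bar g^\tau$.

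The matrix whose columns are the vectors $\psi(\bar s,\bar a)$ of the core set has operator norm at most $1$. In particular, $\|g^\tau\|\le H\sqrt{C_{\max}}$.

**Bounding the bias.** The policy $\pi^\tau$ is a mixture of greedy policies. By Appendix A, $Q^\tau=\phi^\top\theta+\mathrm{err}$ with $\|\theta\|\le H\sqrt d$ and $|\mathrm{err}|\le\nu$. Then
$$\bar g^\tau=\Lambda^{1/2}\theta-\lambda\Lambda^{-1/2}\theta+\sum_{(\bar s,\bar a)}\psi(\bar s,\bar a)\,\mathrm{err}(\bar s,\bar a).$$
For every $a$, it follows that
$$|\langle\psi_a,\bar g^\tau\rangle-Q^\tau(s,a)|\le\nu+H\sqrt{\lambda d}+\nu\sqrt{C_{\max}}\le\mu .\tag{4}$$

**Bounding the noise.** Let $v$ be determined before round $\tau$, with $\|v\|\le1$. By Hoeffding's lemma, $X=\langle v,\tilde g^\tau\rangle$ is conditionally sub-Gaussian with variance proxy $H^2/4$. In particular, the conditional mean of $e^{X^2/H^2}$ is at most $\sqrt2$. By Jensen's inequality, the same holds for $e^{Y_\tau/H^2}$, where $Y_\tau=\mathbb E_{a\sim\pi^\tau(\cdot|s)}\langle\psi_a,\tilde g^\tau\rangle^2$.

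Each of the following bounds therefore fails with probability at most $e^{-\chi}$:
$$\sum_\tau\langle\bar\psi^\tau,\tilde g^\tau\rangle\le H\sqrt{K\chi},\qquad\Big\|\sum_\tau\tilde g^\tau\Big\|\le2H\sqrt{K(d+\chi)},\qquad\sum_\tau Y_\tau\le2H^2K.\tag{5}$$
All three are Chernoff bounds. The second also uses a $\frac12$-net of the unit sphere of size $5^d$, and the third uses $K\ge\chi$. By a union bound, (5) holds for all $(i,s)$ with probability at least $1-\delta'$.

Let $Z_\tau=(\mathbb E_{a\sim\pi^\tau(\cdot|s)}\langle\psi_a,g^\tau\rangle^2)^{1/2}$. By (4), $Z_\tau\le2H+\sqrt{Y_\tau}$. Hence (5) gives $\sum_\tau Z_\tau\le(2+\sqrt2)HK$.

**Bounding the regret.** Define $\Phi(\omega)=\mathbb E_\xi\max_a\langle\psi_a,\omega+\xi\rangle$. Let $\psi^*(\omega)$ be the average of $\psi_a$ over the maximizers of $\langle\psi_a,\omega\rangle$. Comparing maximizers and then shifting the Gaussian gives
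$$\Phi(\omega^{\tau+1})-\Phi(\omega^\tau)\le\eta\,\mathbb E_\xi\langle\psi^*(\omega^{\tau+1}+\xi),g^\tau\rangle=\eta\,\mathbb E_\xi\big[\langle\psi^*(\omega^\tau+\xi),g^\tau\rangle R\big],$$
where $R=\exp(\eta\langle g^\tau,\xi\rangle-\eta^2\|g^\tau\|^2/2)$. Since $\eta^2\|g^\tau\|^2\le C_{\max}/K\le1$,
$$\mathbb E_\xi(R-1)^2=e^{\eta^2\|g^\tau\|^2}-1\le2C_{\max}/K .$$
By the Cauchy–Schwarz inequality,
$$\Phi(\omega^{\tau+1})-\Phi(\omega^\tau)\le\eta\langle\bar\psi^\tau,g^\tau\rangle+\eta Z_\tau\sqrt{2C_{\max}/K}.$$
Sum over $\tau$, and use $\Phi(0)\le\sqrt d$ and $\Phi(\omega)\ge\max_a\langle\psi_a,\omega\rangle$. This yields
$$\max_a\sum_\tau\langle\psi_a,g^\tau\rangle-\sum_\tau\langle\bar\psi^\tau,g^\tau\rangle\le H\sqrt{dK}+5H\sqrt{C_{\max}K}\le6H\sqrt{C_{\max}K}.\tag{6}$$

Before clipping, the lower bound on $\hat V(s)$ follows from (4), (6) and the second bound in (5). The upper bound follows from (4) and the first bound in (5). Clipping preserves both, because $Q^\tau\in[0,H-h+1]$. ∎

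### C.3 Proof of Theorem 2

**Sample complexity.** A pass makes at most $HmC_{\max}K=\tilde O(md(d+\log S)H^5\varepsilon^{-2})$ queries. Under random access there is one pass. Under local access, every core state has been seen, so all queries are allowed. Each restart lengthens a core set, so there are at most $mHC_{\max}+1$ passes.

**Correctness.** In each pass, let $\overline V_{h,i}$ and $\underline V_{h,i}$ equal $\hat V_{h,i}$ on $\mathcal C_h$. Outside $\mathcal C_h$, set them to $H-h+1$ and $0$, respectively.

Couple each call Learn$(h,\hat V_{h+1})$ with two uninterrupted virtual calls that use the same randomness and have inputs $\overline V_{h+1}$ and $\underline V_{h+1}$. These inputs are fixed before the call starts. By a union bound, Lemma 5 holds for all virtual calls with probability at least $1-\delta$.

In the completed pass, every sampled next state lies in $\mathcal C_{h+1}$, where the three inputs agree. The three calls therefore produce the same $\hat\pi_h$ and $\hat V_h$. We claim that, at every state,
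$$V^{\dagger,\hat\pi_{-i}}_{h,i}\le\overline V_{h,i}+(H-h+1)\Delta,\qquad V^{\hat\pi}_{h,i}\ge\underline V_{h,i}-(H-h+1)\Delta .$$
Both inequalities are trivial at $h=H+1$ and outside $\mathcal C_h$. On $\mathcal C_h$ they follow by backward induction from the Bellman equations. The first uses the left inequality of Lemma 5 with input $\overline V_{h+1}$. The second uses the right inequality with input $\underline V_{h+1}$.

Since $s_1\in\mathcal C_1$, we have $\overline V_{1,i}(s_1)=\underline V_{1,i}(s_1)$. The CCE gap is therefore at most
$$2H\Delta\le\varepsilon+4\nu H\sqrt{C_{\max}}.\qquad∎$$

## D Proof of Auxiliary Results

### D.1 Proof of Lemma 4

Let $T$ be the transcript of choices and observations. All Bernoulli means lie in $[1/4,3/4]$, and flipping one coordinate of $\beta$ moves each mean by $2\gamma/q$. We use
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')}.$$
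By the chain rule, the laws of $T$ under two neighboring vectors have divergence at most $22M\gamma^2/q^2$.

Write $\beta(j)$ for coordinate $j$, and $\beta(-j)$ for the remaining coordinates. The coordinates are independent and divergence is convex, so the mutual information satisfies
$$I(\beta;T)=\sum_{j=1}^qI\big(\beta(j);T\mid\beta(1),\dots,\beta(j-1)\big)\le\sum_{j=1}^qI\big(\beta(j);T\mid\beta(-j)\big)\le\frac{22M\gamma^2}q .$$

Let $P$ be the probability in the lemma. If $\beta$ and $T$ were independent, Hoeffding's inequality would bound the probability of the same event by $Me^{-q/8}$. This is at most $e^{-q/16}$, because $\log M\le4\iota\le q/16$ under (1). Applying the data processing inequality to the indicator of this event gives
$$I(\beta;T)\ge\frac{Pq}{16}-\log2 .$$
Therefore
$$P\le\frac{352M\gamma^2}{q^2}+\frac{16\log2}q\le0.0352+\frac{12}q\le\frac1{20},$$
where the last step uses $q\ge1000$, which follows from (1) for large $C$. ∎
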